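\documentclass[reqno]{amsart}
\usepackage{amssymb}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{remark}
\newtheorem{remark}[theorem]{Remark}
\numberwithin{equation}{section}

\newcommand{\R}{\mathbb{R}}
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\cS}{\mathcal{S}}
\newcommand{\cC}{\mathcal{C}}
\newcommand{\sS}{\mathsf{S}}
\newcommand{\sC}{\mathsf{C}}
\newcommand{\dd}{\mathrm{d}}
\newcommand{\bx}{\mathbf{x}}
\DeclareMathOperator{\re}{Re}
\DeclareMathOperator{\im}{Im}

\begin{document}

\title[A Converse to the Lifting of Quadrature Rules]
{A Converse to the Lifting of Quadrature Rules in the Bulk of Beta Ensembles}
\author{Claude}
\date{Autonomous unpublished manuscript}

\subjclass[2020]{Primary: 65D32; Secondary 15B52, 60G55, 42A70}
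\keywords{cubature rules, random matrices, Sine-beta process, band-limited functions}

\begin{abstract}
We study positive cubature rules for $\beta$-ensembles in the bulk scaling limit. These are point processes whose correlations agree, on test functions of bandwidth $B$, with those of the $\mathrm{Sine}_\beta$ process of density $\rho$. For every $\beta>0$, we prove that the existence of such a rule on a given closed set of configurations depends on $\rho$ and $B$ only through $\sigma=B+\beta\rho/2$. For even $\beta$ we deduce that a closed subset of the line supports a rule if and only if it supports a positive quadrature of bandwidth $\sigma$, and we describe all such discrete sets by a transcendental equation. This equivalence fails for all other $\beta$.
\end{abstract}

\maketitle

\section{Introduction}\label{sec1}
Cubature rules for the eigenvalue densities
\begin{equation}\label{ensemble}
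|\Delta(\bx)|^\beta\prod_{1\le j\le n}\mathrm{w}(x_j),\qquad
\Delta(\bx):=\prod_{i<j}(x_i-x_j),
\end{equation}
can be built from rules in one variable when $\beta=2$. A positive quadrature of degree $D+2n-2$ for the weight $\mathrm{w}$ lifts to a positive cubature on the same grid, exact for symmetric polynomials of degree at most $D$ in each variable. For Gaussian quadratures this is due to Berens, Schmid and Xu \cite{BSX}. Van Diejen and Emsiz \cite{DE} derived the general lifting from the Cauchy-Binet-Andr\'eief formulas. They applied it to the Jacobi ensembles of the orthogonal and symplectic groups, with grids determined by a transcendental equation containing arbitrarily many free parameters.

This paper concerns the converse. Suppose that some positive cubature of degree $D$, of whatever origin, has all coordinates of its nodes in a set $Y$. Must $Y$ support a positive quadrature of degree $D+2n-2$? Integrating out $n-1$ variables only yields a quadrature of degree $D$, for the marginal density. In fact the answer is negative for each fixed $n\geq2$ (Remark \ref{finite:rem}). We will see that it becomes affirmative in the bulk limit, in which $D$ and $n$ grow proportionally and the spectrum is viewed at the scale of the mean spacing.

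In that limit the ensemble becomes the $\mathrm{Sine}_\beta$ process \cite{KS,VV}, the degree becomes a bandwidth $B$, and a positive cubature becomes a point process with the same band-limited correlations as $\mathrm{Sine}_\beta$. This notion was introduced under the name of \emph{band-limited mimicry} by Lagarias and Rodgers \cite{LR1}, whose paper is the closest earlier work. It was motivated by the Alternative Hypothesis for the zeros of the zeta function (cf.\ \cite{LR2,Tao}). For $\beta=2$ and unit density they showed that the lattice $a\Z$ supports such a process if $a(1+B)\le1$. They proved this condition necessary for $a\le\frac12$, and for $a>\frac12$ they excluded the range $B\geq\frac1{2a}$. These obstructions concern bandwidths from the Nyquist value $\frac1{2a}$ upwards, above which the sampling theorem determines the correlations. No such formula is available on a general set, and Lagarias and Rodgers single out the realizability of correlation measures by a point process as a main difficulty.

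Our approach is to change the density. In Section \ref{sec2} we prove, for all $\beta>0$ and every closed constraint on the configurations, that the density $\rho$ and the bandwidth $B$ can be traded against each other: only
\begin{equation}\label{sigma}
\sigma:=B+\tfrac12\beta\rho
\end{equation}
matters. In Section \ref{sec3} we extend this exchange to density zero, for constraints that survive the deletion of points. The realizability problem then splits into separate cubature problems for the weights $|\Delta|^\beta$ on $\R^k$, with no compatibility required between different $k$. Section \ref{sec4} contains the converse to the lifting. For even $\beta$, a discrete grid supports a rule exactly when it contains the solutions of an equation of the type used in \cite{DE}. For other $\beta$ we find an additional obstruction, but no explicit description of the grids. The estimates for the circular ensemble on which the proofs rely are established in Appendix \ref{app}.

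\section{Exchanging density for bandwidth}\label{sec2}
Fix $\beta>0$. We write $e_\xi(x):=e^{2\pi i\xi x}$ and $\hat f(\xi):=\int f e_{-\xi}\,\dd x$, and we call the support of $\hat f$ the spectrum of $f$. Let $\cS^k_B$ be the space of Schwartz functions on $\R^k$ whose spectrum is a compact subset of $(-B,B)^k$, and let $\cS_B:=\cS_B^1$.

For any $B>0$, a rapidly decreasing function $F$ on $\R^k$ has a \emph{majorant}, that is, a nonnegative $h\in\cS_B$ with $|F|\le h^{\otimes k}$. Indeed, put $\omega(t):=\sup\{|F(\bx)|:\max_j|x_j|\geq|t|\}$, pick a nonnegative $\chi\in\cS_B$ with $\chi\geq1$ on $[0,1]$, and take
$h(x)=\sum_{l\in\Z}\chi(x-l)\sup_{[l,l+1]}\omega^{1/k}$.

We say that a positive measure $\nu$ on $\R^k$ \emph{reproduces} a tempered measure $\mu$ \emph{at bandwidth} $B$ if every $F\in\cS^k_B$ is $\nu$-integrable and $\int F\dd\nu=\int F\dd\mu$. It is enough to check this for $F=f_1\otimes\cdots\otimes f_k$ with $f_i\in\cS_B$. For then the translates of $\chi^{\otimes k}$ show that $\nu$ is tempered, and such products span a dense subspace of $\cS_B^k$.

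A \emph{configuration} is a locally finite multiset $X\subset\R$. The space of configurations has the vague topology, and a point process is a probability measure $P$ on this space. Its correlation measures $R^P_k$ are defined by
\begin{equation}\label{HF}
\int F\,\dd R_k^P=\E_P H_F,\qquad
H_F(X):=\sum_{j_1,\dots,j_k\text{ distinct}}F(x_{j_1},\dots,x_{j_k}),
\end{equation}
where $(x_j)$ enumerates $X$. Let $\sS_\rho$ denote the $\mathrm{Sine}_\beta$ process, scaled to have density $\rho$. For $\rho,B>0$, we call $P$ a \emph{$(\rho,B)$-rule} if $R_k^P$ reproduces $R_k^{\sS_\rho}$ at bandwidth $B$ for all $k\geq1$. Multiple points are allowed, and no translation invariance is assumed. A set $\cC$ of configurations \emph{carries} $P$ if $P(\cC)=1$.

\begin{lemma}[Limits of Rules]\label{limit:lem}
Let $P_1,P_2,\dots$ be point processes. Suppose that for all $k$ and all $F=f_1\otimes\cdots\otimes f_k$ with $f_i\in\cS_B$, the integrals $\int F\dd R_k^{P_j}$ converge absolutely and tend to $\int F\dd R_k^{\sS_\rho}$. Then a subsequence converges weakly to a $(\rho,B)$-rule. This rule is carried by any closed set that carries all $P_j$.
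\end{lemma}

\begin{proof}
By taking majorants, we see that $\sup_j\int|F|\dd R_k^{P_j}<\infty$ for every rapidly decreasing $F$. In particular, each moment of the number of points in a compact interval is bounded in $j$. So a subsequence converges weakly to some $P$, and along it $R_k^{P_j}\to R_k^P$ vaguely. The bound for $(1+|\bx|^2)F$ shows that the tails of $\int F\dd R_k^{P_j}$ are uniformly small. Hence the integrals of Schwartz functions converge, and $P$ is a rule. The last claim follows from the portmanteau theorem.
\end{proof}

We will reweight rules by a slowly varying external field. Fix $b>0$ and a function $\psi$ with $0\le\hat\psi\in C_c^\infty((0,b))$, normalized by $\psi'(0)=\pi i$. For small real $\epsilon$ and positive integers $L$, put
\begin{equation}\label{tilt}
q_L(x):=\bigl(1+\epsilon\psi(x/L)\bigr)^L,\qquad g_L:=|q_L|^2,\qquad
\delta:=\frac{\epsilon}{1+\epsilon\psi(0)}.
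\end{equation}
Then $q_L$ has no real zeros, and $q_L-1$ is a Schwartz function with spectrum in $(0,b)$ for every $L$. Since $\psi(0)$ is real, we have
\begin{equation}\label{phase}
\omega_L:=e_\delta\,\overline{q_L}/q_L\longrightarrow1\qquad(L\to\infty)
\end{equation}
locally uniformly on $\R$. Let $P^L$ be the probability measure proportional to $\prod_{x\in X}g_L(x)\,P(\dd X)$. The effect of this reweighting on $\mathrm{Sine}_\beta$ is computed in Appendix \ref{app}, with the following result.

\begin{proposition}[Change of Density]\label{tilt:prp}
There is an $\epsilon_0=\epsilon_0(\beta,\psi)>0$ such that for $|\epsilon|\le\epsilon_0$, all $k\geq 1$ and every tensor product $F$ of $k$ Schwartz functions,
\begin{equation*}
\lim_{L\to\infty}\int F\,\dd R_k^{\sS_1^L}=\int F\,\dd R_k^{\sS_{1+2\delta/\beta}}.
\end{equation*}
\end{proposition}

The point of the next proof is that the reweighting consumes a bandwidth of exactly $\delta$, although $g_L$ has a much wider spectrum. When $\delta<0$, bandwidth is gained.

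\begin{theorem}[Exchange Principle]\label{exchange:thm}
Let $\beta>0$, let $\cC$ be a closed set of configurations, and let $\rho,B,\rho',B'>0$ satisfy
\begin{equation*}
B'+\tfrac12\beta\rho'\le B+\tfrac12\beta\rho.
\end{equation*}
If $\cC$ carries a $(\rho,B)$-rule, then it carries a $(\rho',B')$-rule.
\end{theorem}

\begin{proof}
First let $P$ be a $(1,B)$-rule carried by $\cC$, and assume that $4b\le B$, $|\epsilon|\le\epsilon_0$ and $|\delta|<b$. We claim that $\cC$ carries a $(1+2\delta/\beta,B-\delta)$-rule.

Call a function $\phi$ \emph{admissible} if $g_L\phi\in\cS_B$. For $k\geq0$ and $F=\phi_1\otimes\cdots\otimes\phi_k$ with admissible factors, expansion of the product gives
\begin{equation}\label{expand}
\E_P\Bigl[H_F(X)\prod_{x\in X}g_L(x)\Bigr]
=\sum_{l\geq0}\frac1{l!}\int\bigl(g_L^{\otimes k}F\bigr)\otimes(g_L-1)^{\otimes l}\,\dd R^P_{k+l}.
\end{equation}
To justify this, take a common majorant $h\in\cS_B$ of $g_L-1$ and the $g_L\phi_i$. Since $P$ is a rule, the corresponding series of absolute values is at most
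\begin{equation*}
\sum_{l\geq0}\frac1{l!}\int h^{\otimes(k+l)}\dd R^{\sS_1}_{k+l}
\le\E_{\sS_1}\bigl[H_h^k\exp H_h\bigr],
\end{equation*}
which is finite by Eq.\ \eqref{counts}. All integrands on the right of Eq.\ \eqref{expand} belong to $\cS_B^{k+l}$, so we may replace $P$ by $\sS_1$ there. The case $k=0$ shows that $P^L$ is well defined, and the general case gives
\begin{equation}\label{agree}
\int F\,\dd R_k^{P^L}=\int F\,\dd R_k^{\sS_1^L}
\end{equation}
for all tensor products $F$ of admissible functions.

Now let $f\in\cS_{B-\delta}$. By a partition of unity, write $f=f_++f_-$, where $f_+$ has spectrum in $(-b,B-\delta)$ and $f_-$ has spectrum in $(-B+\delta,b)$. Put
\begin{equation*}
f^L:=f_+\omega_L+f_-\overline{\omega_L},\quad\text{so that}\quad
g_Lf^L=f_+e_\delta\,\overline{q_L}^{\,2}+f_-e_{-\delta}\,q_L^2.
\end{equation*}
The last two terms have spectra in $(-3b+\delta,B)$ and $(-B,3b-\delta)$, respectively. Hence $f^L$ is admissible. Let $h\in\cS_{B/2}$ be a majorant of $(1+x^2)(|f_+|+|f_-|)$. It is admissible for every $L$. As $|\omega_L|=1$, Eq.\ \eqref{phase} yields
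\begin{equation*}
|f|,|f^L|\le h,\qquad|f^L-f|\le\eta_Lh,\qquad
\eta_L:=\sup_{x\in\R}\frac{|\omega_L(x)-1|}{1+x^2}\to0.
\end{equation*}
Given $f_1,\dots,f_k\in\cS_{B-\delta}$, choose one $h$ that serves for all of them. Then $F=f_1\otimes\cdots\otimes f_k$ differs from $f_1^L\otimes\cdots\otimes f_k^L$ by at most $k\eta_Lh^{\otimes k}$. Applying Eq.\ \eqref{agree} to the latter product and to $h^{\otimes k}$, we obtain
\begin{equation*}
\Bigl|\int F\dd R_k^{P^L}-\int F\dd R_k^{\sS_1^L}\Bigr|
\le2k\eta_L\int h^{\otimes k}\dd R_k^{\sS_1^L}.
\end{equation*}
By Proposition \ref{tilt:prp} the right side tends to zero, and $\int F\dd R_k^{P^L}$ tends to $\int F\dd R_k^{\sS_{1+2\delta/\beta}}$. Each $P^L$ is absolutely continuous with respect to $P$, and so is carried by $\cC$. The claim now follows from Lemma \ref{limit:lem}.

After a dilation, the claim permits us to pass from $(\rho,B)$ to $(\rho+2\rho\delta/\beta,\,B-\rho\delta)$ whenever $B/\rho\geq4b$ and $|\delta|\le\delta_0$, for some $\delta_0=\delta_0(\beta,\psi)>0$. This step preserves $\sigma$ \eqref{sigma}. On the segment from $(\rho,B)$ to $(\rho',\sigma-\frac12\beta\rho')$ the ratio of bandwidth to density has a positive lower bound. One choice of $b$ and $\psi$ therefore works along the whole segment, and finitely many steps reach its end. Finally, $B'\le\sigma-\frac12\beta\rho'$, and a rule remains a rule when the bandwidth is lowered.
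\end{proof}

\section{Reduction to powers of the Vandermonde determinant}\label{sec3}
A set $\cC$ of configurations is \emph{hereditary} if it contains every submultiset of each of its members. Such sets arise, for instance, from restrictions on the positions of the points, on their differences, or from upper bounds on their multiplicities. Let $\cC^{(k)}$ be the set of $\bx\in\R^k$ for which the multiset $\{x_1,\dots,x_k\}$ belongs to $\cC$. It is closed when $\cC$ is.

\begin{theorem}[Existence Criterion]\label{criterion:thm}
Let $\beta,\rho,B>0$ and $\sigma=B+\frac12\beta\rho$. A closed hereditary set $\cC$ carries a $(\rho,B)$-rule if and only if, for every $k\geq1$, there is a positive measure $\nu_k$ on $\cC^{(k)}$ that reproduces $|\Delta(\bx)|^\beta\dd\bx$ at bandwidth $\sigma$:
\begin{equation}\label{vandermonde}
\int_{\R^k}F(\bx)|\Delta(\bx)|^\beta\dd\bx=\int_{\cC^{(k)}}F\,\dd\nu_k\qquad(F\in\cS_\sigma^k).
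\end{equation}
\end{theorem}

\begin{proof}
\emph{Necessity.} By Theorem \ref{exchange:thm}, $\cC$ carries a $(t,\sigma-\frac12\beta t)$-rule $P_t$ for all small $t>0$. As $\cC$ is hereditary, $R_k^{P_t}$ is supported in $\cC^{(k)}$. With $c_k$ and $r_k$ from Lemma \ref{short:lem}, put $\nu_{k,t}:=c_k^{-1}t^{-k-\beta k(k-1)/2}R_k^{P_t}$. For fixed $F\in\cS_\sigma^k$ and small $t$,
\begin{equation*}
\int F\dd\nu_{k,t}=\int F(\bx)\,r_k(t\bx)|\Delta(\bx)|^\beta\dd\bx
\xrightarrow[t\to0]{}\int F(\bx)|\Delta(\bx)|^\beta\dd\bx.
\end{equation*}
As in Lemma \ref{limit:lem}, majorants give a vaguely convergent subsequence and control the tails. Its limit satisfies Eq.\ \eqref{vandermonde}.

\emph{Sufficiency.} Fix $\eta\in(0,B)$. We will find a $(\rho_0,\sigma-\eta)$-rule on $\cC$ for some $\rho_0>0$. Theorem \ref{exchange:thm} converts it into a $(\rho,B-\eta)$-rule, and Lemma \ref{limit:lem} then allows us to let $\eta\to0$.

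Let $A$ be a large constant, and put
\begin{equation*}
\mathrm{w}(x):=(1+x^2/\ell^2)^{-s},\qquad\ell:=An,\qquad2s:=\beta(n-1)+2.
\end{equation*}
For this weight, the ensemble \eqref{ensemble} is the image of the circular $\beta$-ensemble on $\R/n\Z$ under the map $y\mapsto An\tan(\pi y/n)$, $|y|<n/2$. This map converges locally uniformly to $\pi Ay$, and its modulus is at least $\pi A|y|$. By Eq.\ \eqref{counts} and the convergence noted after it, the expectation of $H_F$ in this ensemble tends to that in $\sS_{\rho_0}$, $\rho_0=1/(\pi A)$, for every tensor product $F$ of Schwartz functions. The expectation of $|H_F|$ stays bounded.

We next replace $\mathrm{w}$ by a band-limited weight. Let $m:=\lceil2s\rceil$. Define $\hat\kappa$ as the convolution of the indicator of $[-\eta/2,\eta/2]$ with $2m+2$ copies of a fixed smooth even probability density, rescaled to be supported in $|\xi|\le\eta/(8m+8)$. Then $\kappa\in\cS_\eta$ is real, and $\hat\kappa=1$ near $0$. So $\kappa$ has integral $1$ and its moments of positive order vanish. Placing at most one derivative on each factor gives $|\hat\kappa^{(j)}|\le(Cm)^j$ for $j\le2m+2$, and therefore
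\begin{equation*}
\int|t|^j|\kappa(t)|\dd t\le(C_\eta m)^{j+2}\qquad(0\le j\le2m).
\end{equation*}
Cauchy's estimate on discs of radius $\ell/2$ gives $|\mathrm{w}^{(m)}(x)|/m!\le(4/\ell)^m\mathrm{w}(x)$. Moreover, $\mathrm{w}(x-t)\le(1+|t|/\ell)^m\mathrm{w}(x)$. By Taylor's formula, $g:=\mathrm{w}*\kappa$ thus satisfies
\begin{equation*}
\Bigl|\frac{g(x)}{\mathrm{w}(x)}-1\Bigr|
\le8^m\int\bigl(|t/\ell|^m+|t/\ell|^{2m}\bigr)|\kappa(t)|\dd t
\le2(C_\eta m)^2\,2^{-m},
\end{equation*}
provided $A$ is so large that $\ell\geq16C_\eta m$ for all $n$. The right side is $o(1/n)$. Hence $g>0$ for large $n$, and replacing $\mathrm{w}$ by $g$ multiplies the normalized density \eqref{ensemble} by a factor that tends to $1$ uniformly.

Let $F$ be a tensor product of functions in $\cS_{\sigma-\eta}$, and view $H_F$ as a function on $\R^n$. Both $g^{\otimes n}$ and $H_Fg^{\otimes n}$ are bounded and have compact spectrum in $(-\sigma,\sigma)^n$. Eq.\ \eqref{vandermonde} with $k=n$ extends to these two functions. Indeed, multiply them by $\prod_j\chi_0(tx_j)$, where $\chi_0\in\cS_1$ and $0\le\chi_0\le\chi_0(0)=1$, and let $t\to0$. Fatou's lemma shows that $g^{\otimes n}$ is $\nu_n$-integrable, after which dominated convergence applies.

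Consequently $g^{\otimes n}\nu_n$, once normalized, is the law of an $n$-point process carried by $\cC$. The expectation of $H_F$ in it equals that in the ensemble \eqref{ensemble} with weight $g$, and so tends to $\E_{\sS_{\rho_0}}H_F$ as $n\to\infty$. Lemma \ref{limit:lem} provides the required rule.
\end{proof}

\begin{remark}
Multiplication by a polynomial preserves $\cS_\sigma^k$. So if $\nu_k$ satisfies Eq.\ \eqref{vandermonde} for $\beta$, then $\Delta^2\nu_k$ satisfies it for $\beta+2$. A closed hereditary set that carries a rule for $\beta$ therefore carries rules for $\beta+2,\beta+4,\dots$ with the same value of $\sigma$.
\end{remark}

\section{The grids of positive cubature rules}\label{sec4}
A closed set $Y\subset\R$ \emph{supports} a point process if almost surely all points lie in $Y$. By a \emph{positive quadrature of bandwidth $\sigma$} we mean a positive measure that reproduces Lebesgue measure on $\R$ at bandwidth $\sigma$.

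\begin{theorem}[Converse to the Lifting]\label{grid:thm}
Let $\beta,\rho,B>0$ and $\sigma=B+\frac12\beta\rho$, and let $Y\subset\R$ be closed.
\begin{itemize}
\item[(i)] If $Y$ supports a $(\rho,B)$-rule, then it supports a positive quadrature of bandwidth $\sigma$. If $\beta$ is an even integer, the two properties are equivalent.
\item[(ii)] Let $\beta$ be an even integer and let $Y$ be discrete. Then $Y$ supports a $(\rho,B)$-rule if and only if it contains all the real solutions $x_l$, $l\in\Z$, of an equation
\begin{equation}\label{nodes}
\sigma_0x+\frac1\pi\sum_r\int_0^x\frac{\im a_r}{|t-a_r|^2}\,\dd t=l+c.
\end{equation}
Here $\sigma_0\geq\sigma$, $c\in\R$, and $(a_r)$ is a possibly finite or empty sequence in the open upper half-plane, with no finite accumulation point and with $\sum_r\im a_r/|a_r|^2<\infty$.
\item[(iii)] If $\beta$ is not an even integer and $Y$ supports a $(\rho,B)$-rule, then no nonzero function in $\cS_\sigma$ vanishes on $Y$. In particular, for such $\beta$ the equivalence in \textup{(i)} fails for $Y=\sigma^{-1}\Z$.
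\end{itemize}
\end{theorem}

\begin{proof}
The configurations with all points in $Y$ form a closed hereditary set with $\cC^{(k)}=Y^k$, so Theorem \ref{criterion:thm} applies.

(i) The measure $\nu_1$ is a positive quadrature of bandwidth $\sigma$. Conversely, let $\nu$ be such a quadrature and let $\beta$ be even. Then $F\Delta^\beta\in\cS_\sigma^k$ for all $F\in\cS^k_\sigma$, so the lifted measures $\nu_k=\Delta^\beta\nu^{\otimes k}$ satisfy Eq.\ \eqref{vandermonde}.

(ii) In view of (i), it remains to describe the quadratures with discrete support. This is classical material going back to Krein and de Branges (cf.\ \cite{dB}), and we recall the argument. Let $\nu$ be such a quadrature. The masses $\nu([t,t+1])$ are bounded, so its Poisson integral exists. It is the real part of a function $\Phi$ that is meromorphic in $\mathbb{C}$ and has its poles at the support of $\nu$.

For $0<\sigma'<\sigma$, choose $\kappa\in\cS_\sigma$ with $\hat\kappa=1$ near $[-\sigma',\sigma']$. Since $\kappa*(\nu-\dd x)=0$, the function $\re\Phi(\cdot+iy)-1$ is the convolution of $\nu-\dd x$ with the inverse Fourier transform of $e^{-2\pi y|\xi|}(1-\hat\kappa(\xi))$. For $y\geq1$ this kernel is $O\bigl(e^{-2\pi\sigma'y}/(1+x^2)\bigr)$. Thus $\re\Phi-1$ is $O(e^{-2\pi\sigma'y})$ uniformly in $x$ as $y\to\infty$. The same then holds for $\Phi'$, and for $\Phi-1$ after adjusting an imaginary constant. Hence $\Theta:=(\Phi-1)/(\Phi+1)$ is a meromorphic inner function divisible by $e^{2\pi i\sigma'z}$ for all $\sigma'<\sigma$. It is therefore the product of a unimodular constant, a factor $e^{2\pi i\sigma_0z}$ with $\sigma_0\geq\sigma$, and a Blaschke product whose zeros $a_r$ are as stated. The support of $\nu$ is $\{x\in\R:\Theta(x)=1\}$, which is the solution set of Eq.\ \eqref{nodes}.

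Conversely, given such a $\Theta$, put $\Phi:=(1+\Theta)/(1-\Theta)$. It is bounded in each half-plane $\im z\geq y>0$. So $\re\Phi$ is the Poisson integral of a positive measure $\nu$ on $\{\Theta=1\}$ whose masses on unit intervals are bounded. The function $\Phi(\cdot+iy)-1$ is $e_\sigma$ times a bounded analytic function in the upper half-plane. Its real part thus has no spectrum in $(-\sigma,\sigma)$. Letting $y\to0$ shows that $\nu$ is a quadrature of bandwidth $\sigma$.

(iii) Let $f\in\cS_\sigma$ vanish on $Y$. For $h\in\cS_\sigma$ with $\hat h=0$ near the origin, Eq.\ \eqref{vandermonde} with $k=2$ gives
\begin{equation*}
0=\iint f(x)h(y)|x-y|^\beta\dd x\dd y
=-\frac{2\Gamma(1+\beta)\sin(\pi\beta/2)}{(2\pi)^{1+\beta}}
\int\frac{\hat f(\xi)\hat h(-\xi)}{|\xi|^{1+\beta}}\dd\xi.
\end{equation*}
The constant is nonzero, so $f=0$. The lattice $\sigma^{-1}\Z$ supports a quadrature of bandwidth $\sigma$ by Poisson summation, but $\sin(\pi\sigma x)h(x)$ vanishes on it for every $h\in\cS_{\sigma/2}$.
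\end{proof}

Eq.\ \eqref{nodes} is the half-plane counterpart of the equation for the nodes in \cite[Section 3]{DE}, where the Poisson kernels are those of the disc. In this sense the grids of that paper are complete in the bulk limit. For the ensembles considered there, namely those on $[0,\pi]^n$ with density proportional to
\begin{equation}\label{jacobi}
\prod_{j}(1+\epsilon_+\cos\xi_j)(1-\epsilon_-\cos\xi_j)\prod_{i<j}(\cos\xi_i-\cos\xi_j)^2
\qquad(\epsilon_\pm\in\{0,1\}),
\end{equation}
the precise statement is as follows.

\begin{corollary}[Unitary Jacobi Ensembles]
For each $n$, consider a positive cubature rule for the density \eqref{jacobi} that is exact for symmetric polynomials in $\cos\xi_1,\dots,\cos\xi_n$ of degree at most $D_n$ in each variable. Let $Y_n\subset[0,\pi]$ be the set of coordinates of its nodes, and suppose that $D_n/(2n)\to B\in(0,\infty)$. Fix $\xi_0\in(0,\pi)$, and let $Y$ be the set of limit points of sequences $y_n\in\frac n\pi(Y_n-\xi_0)$, with $n$ running through any given infinite set. Then $Y$ supports a positive quadrature of bandwidth $1+B$. If $Y$ is discrete, it contains the solutions of an equation \eqref{nodes} with $\sigma_0\geq1+B$.
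\end{corollary}

\begin{proof}
Normalize the rules and the ensembles, and view them as point processes in the variable $x=\frac n\pi(\xi-\xi_0)$. For $f\in\cS_B$, put
\begin{equation*}
f^\sharp(\xi):=\sum_{l\in\Z}\sum_{\pm}f\bigl(\tfrac n\pi(\pm\xi-\xi_0+2\pi l)\bigr).
\end{equation*}
By Poisson summation this is a polynomial in $\cos\xi$, of degree at most $D_n$ for large $n$. On $[0,\pi]$ it differs from $f(x)$ by $O(n^{-p})$ for every $p$. So for tensor products $F$ of functions in $\cS_B$, the expectations of $H_F$ in the rule and in the ensemble differ by $o(1)$. The ensemble is determinantal, and its kernel projects onto $n$ sines or cosines with consecutive frequencies. After rescaling, this kernel is bounded by $2$ and converges to the sine kernel. By Lemma \ref{limit:lem}, a subsequence of the rules converges to a $(1,B)$-rule for $\beta=2$. The limit is supported on $Y$, because a compact interval disjoint from $Y$ eventually misses the rescaled grids. Now apply Theorem \ref{grid:thm}.
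\end{proof}

\begin{remark}\label{finite:rem}
The passage to the limit cannot be omitted. Let $\beta=2$ and $n\geq2$, and let $Y$ consist of $N=D+n$ points. The symmetric polynomials $\prod_j\prod_{y\in Y\setminus S}(x_j-y)$, where $S\subset Y$ and $|S|=n$, form up to scaling a Lagrange basis in degree $D$. So there is a unique cubature of degree $D$ with the subsets $S$ as nodes, and its weights depend continuously on $Y$. On the $N$ Gaussian nodes it is the lifted rule of \cite{BSX,DE}, which has strictly positive weights. All nearby grids therefore support a positive cubature of degree $D$. But a quadrature of degree $D+2n-2\geq N$ on $Y$ requires that $\int\prod_{y\in Y}(x-y)\mathrm{w}(x)\dd x=0$, and this fails for a generic nearby grid.
\end{remark}

\begin{remark}
Theorem \ref{grid:thm} is sensitive to single points of the grid. Let $\beta$ be even. By Poisson summation, $a\Z$ supports a rule if $a\sigma\le1$. This condition is also necessary, since consecutive solutions of Eq.\ \eqref{nodes} are at most $1/\sigma$ apart. (For $\beta=2$ this includes the range left open in \cite{LR1}.) In contrast, $a\Z\setminus\{0\}$ supports a rule if and only if $2a\sigma\le1$. For sufficiency, use the odd multiples of $a$. For necessity, suppose that $2a\sigma>1$, and take $h\in\cS_\eta$ with $\eta$ small and $h(0)=1$. Then $h(x)\sin(\pi x/a)/(\pi x)$ lies in $\cS_\sigma$ and vanishes on the grid, yet it has integral $1$.
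\end{remark}

\appendix

\section{Estimates for the circular beta ensemble}\label{app}
The circular $\beta$-ensemble consists of $n$ angles with joint density proportional to $\prod_{j<l}|e^{i\theta_j}-e^{i\theta_l}|^\beta$. Let $\sC_n$ be the law of the $n$-periodic configuration formed by the points $n\theta_j/(2\pi)+n\Z$. It is translation invariant. We use two known facts, both valid for all $\beta>0$.
\begin{itemize}
\item $\sC_n$ converges weakly to $\sS_1$. The limit was constructed in \cite{KS} and identified with the process of \cite{VV} in \cite{Nak}.
\item $\sS_1$ is ergodic under translations. Indeed, it is the unique minimizer of an affine functional on stationary point processes \cite[Corollary 1.1 and Section 2.3]{EHL}. (It is even mixing \cite{AS}.)
\end{itemize}
Below, $\|\cdot\|_p$ is the $L^p$ norm for the circular ensemble. Constants $C$ do not depend on $n$, $L$, $p$ or $\epsilon$.

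\subsection*{A moment bound}
The following argument is a circular version of the loop equation method of Bourgade, Mody and Pain \cite{BMP}; cf.\ also \cite{BSZ} for a local law for $\mathrm{Sine}_\beta$.

\begin{lemma}\label{loop:lem}
For $|z|<1$, let $w_j:=ze^{-i\theta_j}$ and $G(z):=\sum_jw_j/(1-w_j)$. Then
\begin{equation*}
\|G(z)\|_p\le C\sqrt p\,\frac{|z|}{1-|z|}\qquad(p\geq1).
\end{equation*}
\end{lemma}

\begin{proof}
Put $u_j:=w_j/(1-w_j)$, $U:=\sum_ju_j(1+u_j)$ and $\lambda:=|z|/(1-|z|)$. We have $|u_j|\le\lambda$, $\partial_{\theta_j}u_j=-iu_j(1+u_j)$, and
\begin{equation*}
(u_j-u_l)\cot\tfrac12(\theta_j-\theta_l)=-i\bigl(u_j(1+u_l)+u_l(1+u_j)\bigr).
\end{equation*}
Integration by parts thus gives, for any smooth function $V$ of the angles,
\begin{equation}\label{loop}
\E\Bigl[\bigl(\tfrac\beta2G(n+G)+(1-\tfrac\beta2)U\bigr)V\Bigr]
=-i\,\E\sum_ju_j\partial_{\theta_j}V.
\end{equation}
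Furthermore,
\begin{equation}\label{poisson}
n+2\re G=\sum_j\frac{1-|z|^2}{|1-w_j|^2}>0.
\end{equation}
It follows that $|G|<|n+G|$ and $\sum_j|u_j(1+u_j)|\le2\lambda|n+G|$. For an integer $p\geq1$, take $V=G^{p-1}\overline G^{\,p}/(n+G)$. Then $|\partial_{\theta_j}V|\le2p|G|^{2p-2}|u_j(1+u_j)|/|n+G|$, and Eq.\ \eqref{loop} yields
\begin{equation*}
\tfrac\beta2\,\E|G|^{2p}\le|2-\beta|\lambda\,\E|G|^{2p-1}+4p\lambda^2\,\E|G|^{2p-2}.
\end{equation*}
By H\"older's inequality, $\frac\beta2\|G\|_{2p}^2\le|2-\beta|\lambda\|G\|_{2p}+4p\lambda^2$. The lemma follows.
\end{proof}

Take $n\geq 2$ and $|z|=1-1/n$ in Eq.\ \eqref{poisson}. Every angle within $2\pi/n$ of $\arg z$ contributes at least $n/C$ to the sum. So the number of points of $\sC_n$ in a unit interval has $L^p$ norm at most $C\sqrt p$, and
\begin{equation}\label{counts}
\Bigl\|\sum_{x\in X}|f(x)|\Bigr\|_p\le C\sqrt p\,\sum_{l\in\Z}\sup_{[l,l+1]}|f|.
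\end{equation}
This bound passes to $\sS_1$. For rapidly decreasing continuous $f$, it gives uniformly small tails and uniformly bounded exponential moments of every order for the linear statistics $H_f$. Hence the expectations of polynomials in such statistics and in their exponentials converge, as $n\to\infty$, to those for $\sS_1$. This covers $H_F$ for tensor products $F$, which is a polynomial in linear statistics.

\subsection*{Correlations at short distances}
Exact formulas for the correlation functions of $\mathrm{Sine}_\beta$ were obtained by Assiotis and Najnudel \cite{AN}. We only need the following property, for which we give a direct proof.

\begin{lemma}\label{short:lem}
For each $k\geq1$ one has $R_k^{\sS_1}=c_kr_k(\bx)|\Delta(\bx)|^\beta\dd\bx$, where $c_k>0$, $0\le r_k\le1$, and $r_k(\bx)\to1$ as $\bx\to0$.
\end{lemma}

\begin{proof}
Let $Z(x):=\prod_j(e^{2\pi ix/n}-e^{i\theta_j})$ for the circular ensemble with $n-k$ angles, and let $\gamma:=k\beta$. On $(-n/2,n/2)^k$ the density of $R_k^{\sC_n}$ is
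\begin{equation*}
c_{n,k}\,r_{n,k}(\bx)\prod_{i<j}\Bigl|\frac n\pi\sin\frac{\pi(x_i-x_j)}n\Bigr|^\beta,\qquad
r_{n,k}(\bx):=\frac{\E\prod_i|Z(x_i)|^\beta}{\E|Z(0)|^\gamma},
\end{equation*}
with a constant $c_{n,k}$. H\"older's inequality and rotation invariance give $r_{n,k}\le1$.

The integral means of a polynomial, and of its reversal, increase with the radius. Together with rotation invariance this gives $\E|Z(z)|^\gamma\le e^{2\pi\gamma|\im z|}\E|Z(0)|^\gamma$. By Cauchy's estimate and the subharmonicity of $|Z|^\gamma$, we obtain for $|x|\le1$
\begin{equation*}
\E|Z(x)-Z(0)|^\gamma\le C|x|^\gamma\iint_{|z|\le3}\E|Z(z)|^\gamma\le C|x|^\gamma\,\E|Z(0)|^\gamma.
\end{equation*}
Under the probability measure weighted by $|Z(0)|^\gamma$, the ratios $Z(x_i)/Z(0)$ therefore tend to $1$ in probability as $\bx\to0$, uniformly in $n$. Since $r_{n,k}$ is the expectation of $\prod_i|Z(x_i)/Z(0)|^\beta$ for that measure, and $r_{n,k}\le1$, we conclude that $r_{n,k}(\bx)\to1$ uniformly in $n$.

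Eq.\ \eqref{counts} now shows that $c_{n,k}$ is bounded in $n$. Let $c_k$ be a limit point. Vague convergence gives $R_k^{\sS_1}\le c_k|\Delta|^\beta\dd\bx$, with asymptotic equality at the origin. Finally, $c_k>0$ because $R_k^{\sS_1}\neq0$.
\end{proof}

\subsection*{Proof of Proposition \ref{tilt:prp}}
We absorb the external field by a change of variables, an idea taken from the work of Shcherbina \cite{Sh} and of Bekerman, Figalli and Guionnet \cite{BFG} on universality. The remaining density will be almost translation invariant, so that ergodicity removes it. Throughout, $|\epsilon|$ is small in terms of $\beta$ and $\psi$.

\emph{Step 1: the change of variables.} Let $n=ML$ with $M$ a large integer. We use the coordinate $s=x/L\in\R/M\Z$, and write $\langle s\rangle:=1+\operatorname{dist}(\re s,M\Z)$. Put
\begin{equation*}
\Psi(s):=\sum_{l\in\Z}\log\bigl(1+\epsilon\psi(s+lM)\bigr),\qquad
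u(s):=\frac{\Psi(s)-\Psi(-s)}{\pi\beta i}.
\end{equation*}
Both functions are analytic and $O(|\epsilon|\langle s\rangle^{-2})$ in the strip $|\im s|\le5$. The function $\Psi$ has only positive Fourier modes. On the real line $u=\frac2{\pi\beta}\im\Psi$, and $u'(0)\to2\delta/\beta$ as $M\to\infty$. The weight of an $n$-periodic configuration is
\begin{equation*}
\prod_{x\in X}g_L(x)=\exp\Bigl(2L\sum_{1\le j\le n}\re\Psi(s_j)\Bigr).
\end{equation*}
By the contraction principle, $s\mapsto s+u(s)$ has an analytic inverse $\tau$ on $|\im s|\le4$. Here $\tau(0)=0$, and $\tau(s)-s$ is $M$-periodic and $O(|\epsilon|\langle s\rangle^{-2})$. Set
\begin{equation*}
\Lambda(s,t):=\log\frac{d(\tau(s)-\tau(t))}{d(s-t)},\qquad d(z):=\frac M\pi\sin\frac{\pi z}M,
\end{equation*}
so that $\Lambda(t,t)=\log\tau'(t)$. Convolution with $\log|2\sin(\pi s/M)|$ over a period annihilates constants and multiplies $e_\xi$ by $-1/(2|\xi|)$. It therefore maps $\Psi'$ to $-\pi i\Psi$, and for real $s$ we get
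\begin{equation}\label{equilibrium}
\int_0^M\Lambda(s,t)\dd t
=\int_0^M\log\Bigl|2\sin\frac{\pi(\tau(s)-y)}M\Bigr|\,u'(y)\dd y
=-\frac2\beta\re\Psi(\tau(s)).
\end{equation}
Substitute $s_j=\tau(t_j)$ in the reweighted ensemble $\sC_n^L$. Relative to the circular ensemble, the $t_j$ have a density proportional to the exponential of
\begin{equation*}
\frac\beta2\sum_{j,l}\Lambda(t_j,t_l)+\Bigl(1-\frac\beta2\Bigr)\sum_j\log\tau'(t_j)+2L\sum_j\re\Psi(\tau(t_j)).
\end{equation*}
Let $\mu:=\sum_j\delta_{t_j}-L\,\dd t$ on $\R/M\Z$. By Eq.\ \eqref{equilibrium}, this exponent differs by a constant from
\begin{equation*}
\Xi:=\frac\beta2\iint\Lambda\,\dd\mu\,\dd\mu+\Bigl(1-\frac\beta2\Bigr)\int\log\tau'\,\dd\mu.
\end{equation*}
With $T(x):=L\tau(x/L)$ and $\mathcal{D}:=e^\Xi/\E e^\Xi$, we thus have
\begin{equation}\label{transport}
\E_{\sC_n^L}H_F=\E_{\sC_n}\bigl[H_F(TX)\,\mathcal{D}(X)\bigr].
\end{equation}

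\emph{Step 2: bounds for $\mathcal{D}$.} We have $|d(z)|\geq\frac2\pi\operatorname{dist}(z,M\Z)$, and $d'$ is bounded in any fixed horizontal strip. The bounds for $\tau(s)-s$ and its derivative therefore show that $\Lambda$ is analytic and $O\bigl(|\epsilon|(\langle s\rangle^{-2}+\langle t\rangle^{-2})\bigr)$ for $|\im s|,|\im t|\le3$. It follows that
\begin{equation}\label{kernel}
|\partial_s\partial_t\Lambda(s,t)|\le C|\epsilon|\,\frac{\langle s\rangle^{-2}+\langle t\rangle^{-2}}{\langle s-t\rangle^2}
\qquad(|\im s|,|\im t|\le2).
\end{equation}
Indeed, for $\langle s-t\rangle\le2$ this is Cauchy's estimate, and otherwise we use the identity
$\partial_s\partial_t\Lambda=d(s-t)^{-2}\bigl(\tau'(s)\tau'(t)e^{-2\Lambda}-1\bigr)$.

For $\im z>0$, let $N(z):=\sum_j\log(1-e^{2\pi i(z-t_j)/M})$, and put $W(t):=N(t+i)-N(i)$. Lemma \ref{loop:lem} gives $\|N'(z)\|_p\le C\sqrt p/\im z$. Integrate from $i$ up to height $1+|t|$, then horizontally, and then down to $t+i$. This yields
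\begin{equation}\label{W}
\|W(t)\|_p\le C\sqrt p\,\log(2+|t|).
\end{equation}
If $f$ is $M$-periodic and analytic in $|\im s|\le1$, a comparison of Fourier series gives
\begin{equation*}
\int f\dd\mu=\frac1{2\pi i}\int_{-M/2}^{M/2}\bigl(f'(t+i)W(t)-f'(t-i)\overline{W(t)}\bigr)\dd t.
\end{equation*}
Apply this formula to $\log\tau'$, and to $\Lambda$ in both variables. The integral of the bound \eqref{kernel} against $\log(2+|s|)\log(2+|t|)$ over $[-M/2,M/2]^2$ is $O(|\epsilon|)$, uniformly in $M$. By Eq.\ \eqref{W} and the inequalities of Minkowski and Cauchy-Schwarz, we obtain $\|\Xi\|_p\le C|\epsilon|p$. Hence $\E e^{4|\Xi|}\le2$ once $\epsilon_0$ is small enough.

Translating $X$ by $a$ translates $\mu$ by $a/L$. So $L\frac{\dd}{\dd a}\Xi(X+a)$ has the same form as $\Xi(X+a)$, with $(\partial_s+\partial_t)\Lambda$ and $(\log\tau')'$ in place of $\Lambda$ and $\log\tau'$. By Cauchy's estimate the same bounds apply, and therefore $\|\Xi(X+a)-\Xi(X)\|_4\le C|a|/L$. We conclude that
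\begin{equation}\label{D}
\|\mathcal{D}\|_4\le C,\qquad\|\mathcal{D}(X+a)-\mathcal{D}(X)\|_2\le C|a|/L.
\end{equation}

\emph{Step 3: averaging.} Let $\rho':=1+2\delta/\beta$. From now on, constants may depend on $F$, and $o(1)$ refers to $M\to\infty$. We have $T(0)=0$, $\frac12\le T'\le2$, $|T''|\le C/L$ and $T'(0)=1/\rho'+o(1)$. Each factor $f$ of $F$ thus satisfies
\begin{equation*}
|f(Tx)-f(x/\rho')|\le\frac{C/L+o(1)}{1+x^2}.
\end{equation*}
With $J(X):=H_F(X/\rho')$, Eq.\ \eqref{counts} gives $\|H_F(TX)-J(X)\|_2\le C/L+o(1)$.

For $A>0$, let $J_A(X):=A^{-1}\int_0^AJ(X+a)\dd a$. By translation invariance and Eq.\ \eqref{D}, we have $|\E[(J-J_A)\mathcal{D}]|\le CA/L$. Put $I:=\E_{\sS_1}J=\E_{\sS_{\rho'}}H_F$. Since $\E\mathcal{D}=1$, Eqs.\ \eqref{transport} and \eqref{D} yield
\begin{equation*}
|\E_{\sC_n^L}H_F-I|\le C(1+A)/L+C\|J_A-I\|_2+o(1).
\end{equation*}
Let $M\to\infty$, using the convergence noted after Eq.\ \eqref{counts}, and then let $L\to\infty$. The result is
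\begin{equation*}
\limsup_{L\to\infty}|\E_{\sS_1^L}H_F-I|\le C\|J_A-I\|_{L^2(\sS_1)}.
\end{equation*}
By the mean ergodic theorem, the right side tends to zero as $A\to\infty$. \qed

\end{document}
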